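# How Many Newton-Type Clients Does a Federated Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an average of $n$ convex functions over a server-client network. Only $s$ clients, the Newton-type clients, can solve regularized local problems; the others evaluate gradients. The average is strongly convex with condition number $\kappa$. Heterogeneity is bounded by a constant $\chi$, which for quadratic objectives is the norm of the Hessian-weighted averaging map.

For quadratic objectives, we show that $O(\chi^2\log\kappa\,(\log\log\kappa)^4\log(1/\varepsilon))$ randomly placed Newton-type clients reduce the root mean square gradient by a factor $\varepsilon$ in $O(\chi\log\kappa\,(\log\log\kappa)^3\log(1/\varepsilon))$ rounds. Neither bound depends on $n$ or on the dimension, and only vectors are transmitted.

This number of clients is optimal for span methods, up to powers of $\log\log\kappa$. For $\chi\ge4$, $\varepsilon\le1/64$, and large $\kappa$, $n$ and dimension, reaching even $\kappa^{1/4}\log(1/\varepsilon)$ rounds requires $\Omega(\chi^2\log\kappa\log(1/\varepsilon)/\log\log\kappa)$ Newton-type clients, however they are placed. We also give nearly matching trade-offs below this threshold. For general convex local objectives with exact local solves, $O(\chi^2\log^2\kappa\log(1/\varepsilon))$ randomly placed Newton-type clients make the dependence on $\kappa$ polylogarithmic.

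## 1 Introduction

In federated optimization, $n$ clients exchange messages with a server in order to solve
$$\min_{x\in\mathbb R^d}\ F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where only client $i$ has access to $f_i$. Some clients can afford to factor a Hessian, while many can afford only a gradient.

Niu and Wei [1] designed FedHybrid for such networks. It combines gradient-type and Newton-type local updates and converges linearly for every mixture of the two. In their experiments, additional Newton-type clients speed up convergence. They point out that their theoretical bounds do not reflect this effect.

This leaves a basic design question. Gradient-type clients alone can solve (1) in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. *How many clients must be upgraded to improve this rate by a given factor?*

An assumption on heterogeneity is needed. Without one, the $\sqrt\kappa$ barrier persists for span methods that exchange vectors, even when every client solves local problems [2]. We take our assumption from the dual Newton step in [1], which involves a Hessian-weighted average of the local variables. The norm $\chi$ of this averaging map can be bounded even when the local Hessians differ by as much as their own size.

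**Contributions.** We determine how many Newton-type clients it takes to divide the effective condition number by $2^K$, for an integer $K\ge2$. For span methods on quadratics, the answer is tight up to powers of $\log K$. Every entry below is to be multiplied by $\log(1/\varepsilon)$, and $c>0$ is an absolute constant.

| Result | Newton-type clients | Rounds |
|---|---|---|
| Upper bound, quadratic $f_i$ | $O(\chi^2K\log^4K)$ | $O(\sqrt{\kappa/2^K}+\chi K\log^3K)$ |
| Upper bound, convex $f_i$ | $O(\chi^2K^2)$ | $O(\sqrt{\kappa/2^K}+\chi K^{3/2}\log K)$ |
| Lower bound, quadratic $f_i$ | at most $c\chi^2K/\log K$ | $\Omega(\sqrt{\kappa/2^K})$ |

The upper bounds (Theorem 1) assume uniformly random placement and exact local solves. For a quadratic, a local solve is one Newton step.

The lower bound (Theorem 2) applies to span methods in high dimension, with $\chi\ge4$, $\varepsilon\le1/64$, $\kappa\ge44\cdot2^K$ and $n\ge\max\{16s,4\chi^2\}$. It holds for every placement, even if the Newton-type clients pool their Hessians.

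Thus the benefit depends on the number of Newton-type clients, which can be a vanishing fraction of the network. On quadratics the speedup is almost exponential in that number, until the round count becomes polylogarithmic in $\kappa$.

**Related Work.** One line of work assumes that local Hessians are within $\delta$ of their average. It includes DANE [3] and the optimal method of [4], which takes $O(\sqrt{1+\delta/m}\log(1/\varepsilon))$ rounds when $F$ is $m$-strongly convex. Khaled and Jin [5] combine sampled proximal steps with control variates under a similar assumption. These bounds are polynomial in $\delta/m$, which can equal $\kappa$ when $\chi=\sqrt2$.

A second line bounds gradient dissimilarity [6, 7]. Our assumption is the $B$-dissimilarity of [6], imposed after subtracting each client's gradient at the optimum. The rates obtained under such assumptions in [6, 7] are polynomial in $\kappa$.

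The closest technique is recursive regularization, introduced by Allen-Zhu [8] and sharpened in [9]. Foster et al. [10] use it to show that the sample complexity of finding a near-stationary point depends only polylogarithmically on smoothness. They minimize over pooled samples and need polynomially many samples in $1/\varepsilon$. We borrow their use of fresh samples along a geometric sequence of regularization levels, together with the control variates of [11, 7].

Our bound for quadratics also uses the classical Rademacher–Menshov dyadic argument, in a matrix form related to [12]. The lower bound uses potential theory in the tradition of [13].

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. For a random vector, $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$. Logarithms are natural unless a base is shown. All implied constants are absolute.

## 2 Preliminaries

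This section gives the assumptions, the network model and one known subroutine.

**Assumption 1.** Each $f_i$ is convex and differentiable. The average $F$ is $m$-strongly convex with $\ell$-Lipschitz gradient. We write $\kappa=\ell/m$ and denote the minimizer by $x^*$.

**Assumption 2.** There is a constant $\chi\ge1$ such that, for all $x$,
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le\chi^2\|\nabla F(x)\|^2.$$

The vectors $\nabla f_i(x^*)$ may be arbitrarily large, so the clients need not agree on a minimizer. For quadratics with Hessians $H_i$ and average Hessian $H$, Assumption 2 reads
$$\frac1n\sum_iH_i^2\preceq\chi^2H^2.\tag{2}$$
For example, suppose that the Hessians are diagonal and that the curvature of each coordinate is shared equally by some half of the clients. Then $\chi=\sqrt2$, although $\|H_i-H\|=\|H\|$ for every $i$.

The next lemma connects $\chi$ to the weighted average in [1].

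**Lemma 1.** *Under Assumption 1, suppose that the $f_i$ are twice continuously differentiable. Let $\chi(x)$ be the operator norm of*
$$(v_1,\dots,v_n)\mapsto\Big(\sum_i\nabla^2f_i(x)\Big)^{-1}\sum_i\nabla^2f_i(x)v_i,$$
*where the input has norm $(\frac1n\sum_i\|v_i\|^2)^{1/2}$. Then Assumption 2 holds with $\chi=\sup_x\chi(x)$. For quadratics this is the smallest valid constant.*

**Network Model.** As in [1], the clients form a gradient-type set $J_1$ and a Newton-type set $J_2$, and we put $s=|J_2|$. In one round, the server exchanges a bounded number of vectors with each client. A client in $J_1$ may evaluate one gradient. A client in $J_2$ may instead compute
$$x_i(y;\mu)=\arg\min_x\Big\{f_i(x)-\langle\lambda_i,x\rangle+\frac\mu2\|x-y\|^2\Big\},\tag{3}$$
where $\lambda_i$ is its dual variable. For a quadratic,
$$x_i(y;\mu)=y-(H_i+\mu I)^{-1}(\nabla f_i(y)-\lambda_i).$$
This is the Newton-type primal update of FedHybrid with unit stepsize.

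**Gradient Subroutine.** Let $\varphi$ be convex with $L$-Lipschitz gradient, and start within distance $D$ of a minimizer. For $0<\tau\le L$, the method of [9, Theorem 2.1] finds a point with gradient norm at most $\tau D$ using $O(\sqrt{L/\tau})$ gradients. Its parameters depend only on $L$ and $\tau$. If $\varphi$ is $\sigma$-strongly convex, a run with $\tau=\sigma/2$ halves the distance to the minimizer. Repeating such runs gives the following statement.

**Lemma 2 ([9]).** *Let $\varphi$ be $\sigma$-strongly convex with $L$-Lipschitz gradient and minimizer $\hat u$, and let $\theta\in(0,1/2]$. A deterministic routine $\mathcal G(\varphi,u,\theta)$ uses $O(\sqrt{L/\sigma}\log(1/\theta))$ gradients and returns $u^+$ with*
$$\|\nabla\varphi(u^+)\|\le\theta\sigma\|u-\hat u\|,\qquad\|u^+-\hat u\|\le\theta\|u-\hat u\|.$$

## 3 Algorithm

Our method, FedSweep, runs in epochs. An epoch starts at a point $w$ and approximates proximal steps of $F$ with the increasing regularization weights
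$$\sigma_k=2^km/16,\qquad k=1,\dots,K+1.$$
Small cohorts of Newton-type clients perform the first $K$ steps. The whole network performs the last step with gradients. Throughout the epoch, the dual variables are
$$\lambda_i=\nabla f_i(w)-\nabla F(w),\tag{4}$$
and they sum to zero.

### 3.1 Newton-Type Stages

Stage $k$ receives a point $y_{k-1}$ and a cohort $i_1,\dots,i_b$ of independent uniform indices in $[n]$. Define
$$\Phi_k(y,\Delta)=\frac1b\sum_{j=1}^b\big[f_{i_j}(y+\Delta_j)-\langle\lambda_{i_j},y+\Delta_j\rangle\big]+\frac{\sigma_k}2\Big(\|y-y_{k-1}\|^2+\sum_{j=1}^b\|\Delta_j\|^2\Big),$$
and let $\varphi_k(y)=\min_\Delta\Phi_k(y,\Delta)$.

The minimization over $\Delta$ separates into problems (3) with penalty $\mu_k=b\sigma_k$. Hence $\varphi_k$ is an average of Moreau envelopes plus a quadratic. It is $\sigma_k$-strongly convex, and its gradient
$$\nabla\varphi_k(y)=\frac{\mu_k}b\sum_{j=1}^b\big(y-x_{i_j}(y;\mu_k)\big)+\sigma_k(y-y_{k-1})\tag{5}$$
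is $(b+1)\sigma_k$-Lipschitz. Evaluating (5) takes one round, and the condition number $b+1$ does not involve $\ell$.

The cohorts must lie in $J_2$. Suppose that the whole run needs $S$ indices and that $J_2$ is a uniformly random subset of size $s\ge\min\{n,S\}$. The server draws $S$ independent uniform labels from $[n]$. It then maps the distinct labels into $J_2$ by a uniformly random injection. By symmetry, the resulting indices are independent and uniform on $[n]$. The set $J_2$ stays fixed during the run.

### 3.2 Gradient-Type Stage

The last stage approximately minimizes
$$\varphi_{K+1}(y)=F(y)+\frac{\sigma_{K+1}}2\|y-y_K\|^2.$$
Each gradient takes one round, and the condition number is at most $1+8\kappa/2^K$.

### 3.3 FedSweep

Put $\Lambda=1+\lfloor\log_2K\rfloor$ and $\theta=1/(200\Lambda\sqrt K)$.

**Algorithm 1 (FedSweep).** The inputs are $x^0$, $m$, $\ell$, the integers $K$ and $b$, and an accuracy $\varepsilon$. Set $w=x^0$ and repeat the following epoch $\lceil\log_2(1/\varepsilon)\rceil$ times.

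1. All clients evaluate $\nabla f_i(w)$. The server broadcasts $\nabla F(w)$, and the clients form (4).
2. Set $y_0=w$. For $k=1,\dots,K$, take the next cohort and compute $y_k=\mathcal G(\varphi_k,y_{k-1},\theta)$ using (5).
3. Compute $w^+=\mathcal G(\varphi_{K+1},y_K,1/2)$ and replace $w$ by $w^+$.

The output is the final point, $x^{\rm out}=w$.

## 4 Convergence Analysis

Section 4.1 states the upper bounds. Section 4.2 describes the argument, which is completed in the appendices.

**Performance Metric.** We say that a method reaches accuracy $\varepsilon$ if
$$\|\nabla F(x^{\rm out})\|_{L^2}\le\varepsilon\|\nabla F(x^0)\|.$$
The expectation includes the random choice of $J_2$. Strong convexity converts this into bounds on $F(x^{\rm out})-F(x^*)$ and $\|x^{\rm out}-x^*\|$.

### 4.1 Convergence of FedSweep

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $K\ge2$ be an integer, and let $\varepsilon\in(0,1/2]$. Suppose that (3) is solved exactly and that $J_2$ is a uniformly random subset of $[n]$ of size*
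$$s\ge\min\{n,\ bK\lceil\log_2(1/\varepsilon)\rceil\}.$$

*(a) With $b=\lceil2\cdot10^4\chi^2K\rceil$, FedSweep reaches accuracy $\varepsilon$ in*
$$O\Big(\big(\sqrt{\kappa/2^K}+\chi K^{3/2}\log K\big)\log(1/\varepsilon)\Big)\ \text{rounds}.$$

*(b) If every $f_i$ is quadratic, then with $b=\lceil8\cdot10^4\chi^2\Lambda^4\rceil$, FedSweep reaches accuracy $\varepsilon$ in*
$$O\Big(\big(\sqrt{\kappa/2^K}+\chi K\log^3K\big)\log(1/\varepsilon)\Big)\ \text{rounds}.$$

*In both cases, gradient-type clients take part in only $O((1+\sqrt{\kappa/2^K})\log(1/\varepsilon))$ rounds.*

**Remark 1.** Once $2^K\ge\kappa$, each gradient-type client computes only $O(\log(1/\varepsilon))$ gradients in total. We have not optimized the numerical constants.

**Remark 2.** The theorem would be false for adversarial placement. Take $H_i=0$ on $J_2$ and $H_i=nH/(n-s)$ on $J_1$. Then (2) holds with $\chi^2=n/(n-s)$, yet the Newton-type clients have no curvature information.

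### 4.2 Proof Sketch

Fix an epoch and condition on all earlier draws. Let $\gamma=\|\nabla F(w)\|$. The exact proximal point of stage $k$ and its gradient are
$$p_k=\arg\min_y\Big\{F(y)+\frac{\sigma_k}2\|y-y_{k-1}\|^2\Big\},\qquad c_k=\nabla F(p_k)=\sigma_k(y_{k-1}-p_k).$$
For $k\le K$, let $\hat y_k$ minimize $\varphi_k$, and define
$$\xi_k=\sigma_k(\hat y_k-p_k),\qquad e_k=\sigma_k(y_k-p_k),\qquad\eta=\chi\sqrt{2/b}.$$

**Step 1.** We bound the error of one cohort. No smoothness constant enters this bound.

**Lemma 3.** *For $k\le K$,*
$$\|\xi_k\|_{L^2}\le\eta(\|c_k\|_{L^2}+\gamma),\qquad\|e_k-\xi_k\|\le\theta(\|c_k\|+\|\xi_k\|).$$

**Step 2.** We follow the errors through the epoch. The gradients at the iterates $y_k$ may be very large, so we track the gradients at the nearby points $p_k$.

**Lemma 4.** *We have $\|c_1\|\le\gamma/8$ and $\|\nabla F(w^+)\|\le2\|c_{K+1}\|$. For $k\le K$,*
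$$\|c_{k+1}\|^2\le\|c_k\|^2+4\|e_k\|^2.$$

These two lemmas prove part (a). The cohort size is proportional to $K$ because $K$ squared errors accumulate.

**Step 3.** For quadratics, the error of stage $k$ has a lasting effect mainly on eigenvalues of $H$ near $\sigma_k$. All cohorts have the same distribution, which limits how much of their error can fall in $K$ different parts of the spectrum. To make this precise, we define a norm on sequences $v=(v_1,\dots,v_K)$ of random vectors by
$$\mathcal N(v)^2=\sup\Big\{\sum_{k=1}^K\mathbb E\langle v_k,A_kv_k\rangle:\ A_k\succeq0\text{ deterministic},\ \sum_kA_k\preceq I\Big\}.$$
We call such families $(A_k)$ admissible. As a supremum of seminorms, $\mathcal N$ satisfies the triangle inequality. Moreover,
$$\max_k\|v_k\|_{L^2}\le\mathcal N(v)\le\sqrt K\max_k\|v_k\|_{L^2}.\tag{6}$$

**Lemma 5.** *Suppose that every $f_i$ is quadratic, and write $c=(c_1,\dots,c_K)$. Then*
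$$\mathcal N(\xi)\le\Lambda\eta\,(\mathcal N(c)+\gamma),\tag{7}$$
$$\mathcal N(c)\le\Lambda\,(\gamma/4+12\,\mathcal N(e)),\tag{8}$$
$$\|c_{K+1}\|_{L^2}\le\gamma/8+6\,\mathcal N(e).\tag{9}$$

These coupled inequalities give a contraction when $\eta$ is a small multiple of $\Lambda^{-2}$, which proves part (b).

## 5 Lower Bound

We now show that the product $\chi^2K\log(1/\varepsilon)$ is necessary, up to a factor $\log K$. In particular, reusing the same clients across stages or epochs cannot save much.

**Span Methods.** Consider quadratic objectives and $x^0=0$. Let $\mathcal A$ be the matrix algebra generated by $I$ and $\{H_i:i\in J_2\}$. For a subspace $U$, write $\mathcal AU$ for the span of $\{Au:A\in\mathcal A,\ u\in U\}$. Define
$$U_0=\mathcal A\,\mathrm{span}\{\nabla f_i(0):i\in[n]\},\qquad U_{t+1}=\mathcal A\Big(U_t+\sum_{i\in J_1}H_iU_t\Big).$$
A span method is one whose output after $T$ rounds lies in $U_T$. Its coefficients may be random or depend on the instance.

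This model is in the spirit of [2]. It allows arbitrarily many vectors per round, and it lets the Newton-type clients pool their Hessians at no cost. It contains FedHybrid initialized at zero, FedSweep, and conjugate gradients preconditioned by any positive definite element of $\mathcal A$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $K\ge2$ and $T\ge0$ be integers, and let $\chi\ge4$, $\kappa\ge44\cdot2^K$ and $n\ge4\chi^2$. In some finite dimension there are quadratics with diagonal Hessians that satisfy Assumptions 1 and 2 with these $\kappa$ and $\chi$, such that for every set $J_2$ of size $s\le n/16$ and every $x\in U_T$,*
$$\|\nabla F(x)\|\ge\frac18\exp\Big(-C\,\frac{s\log K}{\chi^2K}-C(T+1)\sqrt{\frac{2^K}\kappa}\Big)\|\nabla F(0)\|.$$

**Corollary 1.** *Consider quadratic objectives with $\chi\ge4$, $\varepsilon\le1/64$, and $\kappa$ larger than an absolute constant.*

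*(a) With $O(\chi^2\log\kappa\,(\log\log\kappa)^4\log(1/\varepsilon))$ randomly placed Newton-type clients, FedSweep reaches accuracy $\varepsilon$ in $O(\chi\log\kappa\,(\log\log\kappa)^3\log(1/\varepsilon))$ rounds.*

*(b) Let $n\ge\max\{16s,4\chi^2\}$. Suppose that a span method reaches accuracy $\varepsilon$ within $\kappa^{1/4}\log(1/\varepsilon)$ rounds on all such instances, in every dimension. Then*
$$s=\Omega\Big(\frac{\chi^2\log\kappa\,\log(1/\varepsilon)}{\log\log\kappa}\Big),$$
*even if $J_2$ is chosen with knowledge of the instance.*

**Idea of the Construction.** Each coordinate has a hidden parameter $\tau$. When $\tau$ lies in a short interval, the Newton-type clients see roughly the right curvature but cannot determine it precisely. When $\tau$ lies in a distant interval, the curvature is much larger. On a fraction $e^{-O(s/\chi^2)}$ of the latter coordinates, all Newton-type clients miss this large curvature.

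The residual of a span method is a polynomial in $\tau$. The next lemma shows that making it small on the short interval forces it to be large on the distant one.

**Lemma 6.** *Let $K\ge2$, $L\ge2^{K+1}$, $I_0=[1,e^{1/K}]$ and $I_1=[2^K,L]$. There is an atomless probability measure $\omega$ on $I_0\cup I_1$, with positive mass on each interval, such that the following holds. If $r$ is a real polynomial of degree at most $N$ with $r(\tau_*)=1$ for some $\tau_*\in[-11,0]$, then for every $M\ge0$,*
$$\int_{I_0}r^2\,d\omega+e^{-M}\int_{I_1}r^2\,d\omega\ge\frac1{12}\exp\Big(-\frac{M\log(50K)}{K\log2}-12N\sqrt{\frac{2^K}L}\Big).$$

## 6 Conclusion

Under bounded $\chi$, a number of randomly placed Newton-type clients that does not grow with the network removes the polynomial dependence on the condition number. For span methods on quadratics, in the regime of Corollary 1, this number is $\chi^2\log\kappa\log(1/\varepsilon)$ up to powers of $\log\log\kappa$.

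Several questions remain open. For non-quadratic objectives, our upper and lower bounds on the number of clients differ by about one factor of $\log\kappa$. The lower bound is restricted to span methods and uses very large dimension, so fewer clients may suffice when $d$ is moderate. Finally, FedSweep needs bounds on $m$, $\ell$ and $\chi$, and we have not tested it numerically.

## A Proof of Lemmas

### A.1 Proof of Lemma 1

By Assumption 1, $\nabla F$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Consider the map
$$c\mapsto\big(\nabla f_i((\nabla F)^{-1}(c))\big)_{i\in[n]}.$$
Its derivative at $c=\nabla F(x)$ is $v\mapsto(\nabla^2f_i(x)\nabla^2F(x)^{-1}v)_i$. This is the adjoint of the averaging map, so it has norm $\chi(x)$. Integrating along the segment from $0$ to $\nabla F(x)$ gives Assumption 2. For quadratics the map is affine, so the constant is attained. ∎

### A.2 Proof of Lemma 3

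For a family $u=(u_1,\dots,u_n)$ with mean $\bar u$, define the random vector
$$Z(u)=\Big(\frac1b\sum_ju_{i_j}-\bar u,\ \frac{u_{i_1}}b,\dots,\frac{u_{i_b}}b\Big)\in\mathbb R^{(b+1)d}.$$
It is linear in $u$. For fixed $u$, independence of the indices gives
$$\mathbb E\|Z(u)\|^2\le\frac2b\cdot\frac1n\sum_i\|u_i\|^2.\tag{10}$$

Take $u_i=\nabla f_i(p_k)-\lambda_i$. This family is independent of the $k$th cohort, and its mean is $c_k=\sigma_k(y_{k-1}-p_k)$. Therefore
$$\nabla\Phi_k(p_k,0)=Z(u).\tag{11}$$
Write $u=u'-u''$, where
$$u'_i=\nabla f_i(p_k)-\nabla f_i(x^*),\qquad u''_i=\nabla f_i(w)-\nabla f_i(x^*)-\nabla F(w).$$
By Assumption 2, the root mean square of $u'$ over $i$ is at most $\chi\|c_k\|$. That of $u''$ is at most $\chi\gamma$, because subtracting the mean does not increase a second moment.

Since $\Phi_k$ is $\sigma_k$-strongly convex in $(y,\Delta)$, we have $\|\xi_k\|\le\|\nabla\Phi_k(p_k,0)\|$. Conditioning on the earlier cohorts and applying (10) proves the first inequality.

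For the second, Lemma 2 gives
$$\|e_k-\xi_k\|=\sigma_k\|y_k-\hat y_k\|\le\theta\sigma_k\|y_{k-1}-\hat y_k\|=\theta\|c_k-\xi_k\|.\qquad∎$$

### A.3 Proof of Lemma 4

Fix $k\le K+1$ and any point $p$. Put $g=\nabla F(p)$ and $v=\sigma_k(y_{k-1}-p)$. Then $\sigma_k(p_k-p)=v-c_k$, so monotonicity of $\nabla F$ gives $\langle c_k-g,v-c_k\rangle\ge0$. Consequently,
$$\|g\|^2+\|v\|^2-\|c_k\|^2=2\langle c_k-g,v-c_k\rangle+\|c_k-g-v\|^2\ge0.$$

For $k=1$, choose $p=x^*$. This yields $\|c_1\|\le\sigma_1\|w-x^*\|\le\sigma_1\gamma/m=\gamma/8$. For $k\ge2$, choose $p=p_{k-1}$. Then $g=c_{k-1}$ and $v=2e_{k-1}$, which gives the recursion.

Finally,
$$\nabla F(w^+)=\nabla\varphi_{K+1}(w^+)-\sigma_{K+1}(w^+-p_{K+1})+c_{K+1}.$$
By Lemma 2, each of the first two terms has norm at most $\|c_{K+1}\|/2$. ∎

### A.4 A Dyadic Inequality

**Lemma 7.** *Let $v_0=0$, and let $v_1,\dots,v_K$ be vectors in a Euclidean space. Fix any orthonormal basis, and let $V$ be the vector with coordinates $V(a)=\sum_{k=1}^K|v_k(a)-v_{k-1}(a)|$. For every admissible family $(A_k)$,*
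$$\sum_k\langle v_k,A_kv_k\rangle\le\Lambda^2\|V\|^2.$$

*Proof.* For an interval $D\subseteq[K]$, put $v_D=\sum_{j\in D}(v_j-v_{j-1})$. The binary expansion of $k$ partitions $[k]$ into a family $\mathcal D_k$ of at most $\Lambda$ dyadic intervals. By the Cauchy–Schwarz inequality and admissibility,
$$\sum_k\langle v_k,A_kv_k\rangle\le\Lambda\sum_k\sum_{D\in\mathcal D_k}\langle v_D,A_kv_D\rangle\le\Lambda\sum_{D\subseteq[K]\text{ dyadic}}\|v_D\|^2.$$
Dyadic intervals of a given length are disjoint. Summing over them therefore gives $\sum_Dv_D(a)^2\le V(a)^2$ for every coordinate $a$. There are $\Lambda$ possible lengths. ∎

### A.5 Proof of Lemma 5

**Proof of (7).** For a given cohort, let $B\succeq0$ be the Hessian of
$$(y,\Delta)\mapsto\frac1b\sum_jf_{i_j}(y+\Delta_j).$$
Let $Q_k=\sigma_k(B+\sigma_kI)^{-1}$, and let $P$ extract the $y$ block. The Hessian of $\Phi_k$ is $B+\sigma_kI$. In the notation of A.2, $u'_i=H_iH^{-1}c_k$. Hence (11) gives
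$$\xi_k=-PQ_kXc_k+PQ_kY,\tag{12}$$
where $Xv=Z((H_iH^{-1}v)_i)$ and $Y=Z(u'')$.

The triple $(B,X,Y)$ in (12) is a function of the $k$th cohort. It is independent of $c_k$, and its law does not depend on $k$. By (2) and (10),
$$\mathbb E\|Xv\|^2\le\eta^2\|v\|^2,\qquad\mathbb E\|Y\|^2\le\eta^2\gamma^2.$$

Fix an admissible family $(A_k)$ and a single cohort. On each eigenvector of $B$, the eigenvalue of $Q_k$ increases with $k$ and lies in $[0,1]$. Apply Lemma 7 to $v_k=Q_kv$, in an eigenbasis of $B$ and for arbitrary $v$. This shows
$$\sum_kQ_kP^\top A_kPQ_k\preceq\Lambda^2I.\tag{13}$$

Define the deterministic matrices $A'_k=\mathbb E[X^\top Q_kP^\top A_kPQ_kX]$. All cohorts have the same law, so we may evaluate these $K$ expectations using one common cohort. Then (13) gives $\sum_kA'_k\preceq\Lambda^2\eta^2I$. By independence, the first term of (12) satisfies
$$\sum_k\mathbb E\langle PQ_kXc_k,A_kPQ_kXc_k\rangle=\sum_k\mathbb E\langle c_k,A'_kc_k\rangle\le\Lambda^2\eta^2\mathcal N(c)^2.$$
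Using a common cohort again, the corresponding sum for the second term is at most $\Lambda^2\eta^2\gamma^2$. The triangle inequality for $\mathcal N$ proves (7).

**Proof of (9).** Let $R_k=\sigma_k(H+\sigma_kI)^{-1}$. We have
$$\nabla F(y_k)=c_k+He_k/\sigma_k,\qquad c_{k+1}=R_{k+1}\nabla F(y_k).$$
Since $\sigma_{k+1}=2\sigma_k$, it follows that
$$c_{k+1}=R_{k+1}c_k+t_k,\qquad t_k:=2(I-R_{k+1})e_k.$$
Set $t_0=0$ and $z_k=c_k-t_{k-1}$. Then $z_1=c_1$ and $z_2=R_2z_1$. The identity $R_{k+1}(I-R_k)=2(R_{k+1}-R_k)$ gives
$$z_{k+1}=R_{k+1}z_k+4D_ke_{k-1},\qquad D_k:=R_{k+1}-R_k,\qquad2\le k\le K.\tag{14}$$
The matrices $D_k$ are positive semidefinite, and $\sum_kD_k\preceq I$.

Work in an eigenbasis of $H$, where all $R_k$ and $D_k$ are diagonal. Define a vector $W$ by
$$W(a)=|c_1(a)|+4\sum_{k=2}^KD_k(a)\,|e_{k-1}(a)|.$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_kD_k(a)|e_{k-1}(a)|\Big)^2\le\sum_kD_k(a)e_{k-1}(a)^2.$$
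Summing over $a$ and taking expectations gives
$$\|W\|_{L^2}\le\gamma/8+4\,\mathcal N(e).$$
The diagonal entries of $R_k$ lie in $[0,1]$, so (14) implies $|z_{K+1}(a)|\le W(a)$. Also $\|t_K\|_{L^2}\le2\,\mathcal N(e)$. Since $c_{K+1}=z_{K+1}+t_K$, this proves (9).

**Proof of (8).** Unrolling (14) writes $k\mapsto z_k(a)$ as a sum of sequences, one for $c_1(a)$ and one for each term $4D_k(a)e_{k-1}(a)$. Each sequence jumps from zero to that value and then moves monotonically toward zero. The total variation of $k\mapsto z_k(a)$, starting from $z_0=0$, is therefore at most $2W(a)$. Applying Lemma 7 to each realization gives
$$\mathcal N(z_1,\dots,z_K)\le2\Lambda\|W\|_{L^2}\le\Lambda(\gamma/4+8\,\mathcal N(e)).$$

The diagonal entries of $I-R_{k+1}$ decrease with $k$ and lie in $[0,1]$. Their total variation starting from zero is at most $2$. For admissible $(A_k)$, Lemma 7 thus gives
$$\sum_k(I-R_{k+1})A_k(I-R_{k+1})\preceq4\Lambda^2I.$$
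Hence
$$\mathcal N(t_0,\dots,t_{K-1})\le\mathcal N(t_1,\dots,t_K)\le4\Lambda\,\mathcal N(e).$$
Since $c_k=z_k+t_{k-1}$, adding the two bounds proves (8). ∎

### A.6 Proof of Lemma 6

Let $\Omega$ be the complement of $I_0\cup I_1$ in the Riemann sphere, and let $\omega_z$ be its harmonic measure seen from $z$. We take $\omega=\omega_0$, which is atomless and gives positive mass to both intervals. We use three standard facts [14].

- A function that is subharmonic on $\Omega$ and upper semicontinuous on its closure is bounded at $z$ by its integral against $\omega_z$.
- Harnack's inequality in the half-plane $\{\operatorname{Re}z<1\}\subset\Omega$ gives $\omega_{\tau_*}\le12\,\omega_0$ for $\tau_*\in[-11,0]$.
- The Green function of the complement of an interval $I$, with pole at infinity, is nonnegative. At real $z$ it equals $\operatorname{arccosh}(1+2\operatorname{dist}(z,I)/|I|)$.

Let $G_0$ and $G_1$ be the Green functions for $I_0$ and $I_1$. Since $1/K\le|I_0|\le1$, we have $G_0(\tau_*)\le\log(50K)$, and $G_0\ge K\log2$ on $I_1$. The function $G_0$ is superharmonic on $\Omega$, so
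$$\omega_{\tau_*}(I_1)\le\frac{\log(50K)}{K\log2}.\tag{15}$$
The inequality $\operatorname{arccosh}(1+2x)\le2\sqrt x$ gives
$$G_1(\tau_*)\le2\sqrt{\frac{2^K+11}{L-2^K}}\le6\sqrt{\frac{2^K}L}.\tag{16}$$

The function $\log|r|-NG_1$ is bounded above near infinity, so it extends subharmonically to all of $\Omega$. Since $r(\tau_*)=1$ and $G_1\ge0$,
$$\int\log|r|\,d\omega_{\tau_*}\ge-NG_1(\tau_*).$$
Let $\psi=1$ on $I_0$ and $\psi=e^{-M}$ on $I_1$. Jensen's inequality yields
$$12\int r^2\psi\,d\omega\ge\int r^2\psi\,d\omega_{\tau_*}\ge\exp\big(-2NG_1(\tau_*)-M\omega_{\tau_*}(I_1)\big).$$
Substituting (15) and (16) completes the proof. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 1

It suffices to show that $\|c_{K+1}\|_{L^2}\le\gamma/4$ in each epoch. Lemma 4 then gives $\|\nabla F(w^+)\|_{L^2}\le\gamma/2$, conditionally on earlier epochs. The accuracy claim follows by iterating this bound.

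**Part (a).** Both $\eta$ and $\theta$ are at most $1/(100\sqrt K)$. Suppose that $\|c_j\|_{L^2}\le\gamma/4$ for all $j\le k$; this holds for $k=1$ by Lemma 4. For these $j$, Lemma 3 gives
$$\|e_j\|_{L^2}\le2\eta(\|c_j\|_{L^2}+\gamma)+\theta\|c_j\|_{L^2}\le\frac{3\gamma}{100\sqrt K}.$$
Lemma 4 then yields
$$\|c_{k+1}\|_{L^2}^2\le\frac{\gamma^2}{64}+\frac{36\gamma^2}{10^4}\le\frac{\gamma^2}{16},$$
which completes the induction.

**Part (b).** Here $\eta\le1/(200\Lambda^2)$ and $\theta\sqrt K=1/(200\Lambda)$. All norms are finite because an epoch has finitely many outcomes. By Lemma 3 and (6),
$$\mathcal N(e)\le\mathcal N(\xi)+\theta\sqrt K\,(\mathcal N(c)+\mathcal N(\xi)).$$
Applying (7) and then (8), we obtain
$$\mathcal N(e)\le\frac{3\,\mathcal N(c)+2\gamma}{200\Lambda}\le\frac{36\,\mathcal N(e)+11\gamma/4}{200}.$$
Thus $\mathcal N(e)\le\gamma/48$, and (9) gives $\|c_{K+1}\|_{L^2}\le\gamma/4$.

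**Cost.** An epoch draws $bK$ indices and uses $O(1)$ rounds to form (4). By Lemma 2, each Newton-type stage takes $O(\sqrt b\log K)$ rounds. The gradient-type stage takes $O(\sqrt{1+\kappa/2^K})$ rounds. Substituting the two values of $b$ gives the stated bounds. ∎

### B.2 Proof of Theorem 2

Put $q=6/\chi^2\le3/8$ and $L=\kappa/22$. Take $I_0$, $I_1$ and $\omega$ from Lemma 6.

**Discretization.** Let $D$ be a large multiple of $K$. Round each point of $I_0$ down to the grid $\{e^{j/D}:0\le j\le D/K\}$, and round each point of $I_1$ to a fine finite grid in $I_1$. Let $\tilde\omega$ be the image of $\omega$ under this rounding.

For $a\in\{0,1\}$, the form $r\mapsto\int_{I_a}r^2\,d\omega$ is positive definite on the finite-dimensional space of polynomials of degree at most $T+1$. The moments of $\tilde\omega$ on $I_a$ converge to those of $\omega$ as the grids are refined. We can therefore choose the grids so that
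$$\int_{I_a}r^2\,d\tilde\omega\ge\frac12\int_{I_a}r^2\,d\omega\qquad\text{for all such polynomials }r.\tag{17}$$

**The instance.** Consider the following finite random experiment.

1. Draw $\tau$ from $\tilde\omega$.
2. Independently give each client type A with probability $q$, type B with probability $q$, and type O otherwise.
3. Independently draw each $u_i$ uniformly from $\{e^{j/D}:1\le j\le D\}$.
4. Set $h_i=u_i$ for type A, $h_i=\tau u_i$ for type B, and $h_i=0$ for type O.

Keep an outcome if the numbers of clients of types A and B both lie in $[qn/2,\,2qn]$. The instance has one coordinate for each kept outcome. On that coordinate, the diagonal entry of $H_i$ is $h_i$, and the entry of a vector $g$ is the square root of the outcome's probability. Define
$$f_i(x)=\tfrac12\langle x,H_ix\rangle-\langle g,x\rangle.$$
Then $\|\nabla F(0)\|=\|g\|\le1$. The instance does not depend on $J_2$.

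On a kept outcome, the average $\bar h=\frac1n\sum_ih_i$ satisfies $q\tau/2\le\bar h\le4eq\tau$. Since $1\le\tau\le L$ and $8eL\le\kappa$, Assumption 1 holds. Since $h_i\le e\tau$, we also have
$$\frac1n\sum_ih_i^2\le e\tau\bar h\le\frac{2e}q\,\bar h^2\le\chi^2\bar h^2.$$
This verifies (2).

**Polynomial form of the residual.** Fix $J_2$ of size $s\le n/16$ and $x\in U_T$. The Hessians commute, so induction on $T$ gives $x=\Pi(H_1,\dots,H_n)g$. Here $\Pi$ is a polynomial of total degree at most $T$ in the variables indexed by $J_1$. Therefore
$$\|\nabla F(x)\|^2=\mathbb E\big[(1-\bar h\,\Pi(h))^2\,\mathbf 1_{\rm kept}\big].\tag{18}$$

**The Newton-type clients.** Define a measure $\nu$ with mass $1-2q$ at $0$ and mass $2q/D$ at each point $e^{j/D}$ with $D/K<j\le D$. Its total mass is $1-2q/K$.

Given a grid point $\tau\in I_0$, the law of $h_i$ dominates $\nu$, because both types A and B can produce every nonzero point of its support. Given $\tau\in I_1$, the law of $h_i$ agrees with $\nu$ at zero and dominates $\nu/2$ elsewhere, because type A still produces those points.

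Let $\mathcal H$ be the set of patterns $(h_i)_{i\in J_2}$ in the support of $\nu^{\otimes s}$ that have at most $8qs$ nonzero entries. After $\nu$ is normalized, an entry is nonzero with probability at most $2q$. Markov's inequality gives
$$\nu^{\otimes s}(\mathcal H)\ge\tfrac34(1-2q/K)^s\ge\tfrac34e^{-4qs/K}.\tag{19}$$
Given $\tau\in I_0$, each pattern in $\mathcal H$ has probability at least its $\nu^{\otimes s}$-mass. Given $\tau\in I_1$, its probability is at least $2^{-8qs}\ge e^{-6qs}$ times that mass.

**The gradient-type clients.** Let $\mathcal E$ be the event that the numbers of clients of types A and B in $J_1$ both lie in $[qn/2,\,3qn/2]$. Each count has mean in $[15qn/16,\,qn]$ and variance at most $qn$. Since $qn\ge24$, Chebyshev's inequality gives
$$\mathbb P(\mathcal E)\ge1-\frac{2\cdot256}{49\,qn}\ge\frac12.\tag{20}$$
If $\mathcal E$ holds and the pattern on $J_2$ lies in $\mathcal H$, then the outcome is kept, because $8qs\le qn/2$.

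**Combining the estimates.** Fix a pattern in $\mathcal H$. Also fix the types and the values $u_i$ on $J_1$ so that $\mathcal E$ holds. These data on $J_1$ are independent of $\tau$ and of the pattern on $J_2$.

With these choices fixed, each $h_i$ with $i\in J_1$ is affine in $\tau$, and each $h_i$ with $i\in J_2$ is constant. Thus $r(\tau)=1-\bar h\,\Pi(h)$ is a polynomial of degree at most $T+1$. Moreover,
$$n\bar h=\alpha+\beta\tau,\qquad0\le\alpha\le e\,(8qs+3qn/2)\le2eqn,\qquad\beta\ge qn/2.$$
Hence $\bar h$ vanishes at $\tau_*=-\alpha/\beta\in[-11,0]$, and $r(\tau_*)=1$.

Apply (17) and Lemma 6 to $r$, with $M=6qs$ and $N=T+1$. Then sum over the fixed choices in (18), using (19) and (20). The result is
$$\|\nabla F(x)\|^2\ge\frac34\cdot\frac12\cdot\frac12\cdot\frac1{12}\,\exp\Big(-\frac{4qs}K-\frac{6qs\log(50K)}{K\log2}-12(T+1)\sqrt{\frac{22\cdot2^K}\kappa}\Big).$$
The prefactor is $1/64$. Substituting $q=6/\chi^2$, taking square roots and using $\|\nabla F(0)\|\le1$ proves the theorem. ∎

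### B.3 Proof of Corollary 1

Part (a) is Theorem 1(b) with $K=\lceil\log_2\kappa\rceil$.

For part (b), note that Theorem 2 holds for every $J_2$ and every $x\in U_T$. It therefore also bounds the root mean square gradient of a randomized span method. If such a method reaches accuracy $\varepsilon\le1/64$, then
$$\frac12\log\frac1\varepsilon\le\log\frac1{8\varepsilon}\le C\,\frac{s\log K}{\chi^2K}+C(T+1)\sqrt{\frac{2^K}\kappa}.\tag{21}$$
When $s\le\chi^2K\log(1/\varepsilon)/(4C\log K)$, this forces
$$T+1\ge\frac1{4C}\sqrt{\kappa/2^K}\,\log(1/\varepsilon),$$
which is the trade-off stated in the introduction.

Finally, take $K=\lfloor\frac14\log_2\kappa\rfloor$ and $T=\lfloor\kappa^{1/4}\log(1/\varepsilon)\rfloor$. For large $\kappa$, the last term of (21) is at most
$$2C\kappa^{-1/8}\log(1/\varepsilon)\le\tfrac14\log(1/\varepsilon).$$
Hence $s\ge\chi^2K\log(1/\varepsilon)/(4C\log K)$, as claimed. ∎
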